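# ON ITERATIVE METHODS FOR NONLINEAR LEAST SQUARES PROBLEMS OVER ALMOST ALL TRANSLATES OF A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ben-Israel proved convergence of his iterations for $f(x)-b\in K$, where $f:R^n\to R^m$, under contraction hypotheses. We show that for every closed convex $K$ and almost every $b$, smoothness of $f$ can take their place. If $f\in C^n$, the iteration of Marquardt type converges linearly to a solution from every point of a given compact set whose residual is small enough. So does the generalized inverse iteration if $f'$ has constant rank. For $n\ge2$ the class $C^{n-1}$ does not suffice. If $f\in C^{2n}$, the residual vectors of bounded, sufficiently damped runs converge even when there is no solution, and the iterates converge if moreover $K$ is strictly convex and $f'$ has rank $n$. The proofs rest on a Sard theorem for a smooth map and an arbitrary convex set.

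**Introduction.** Ben-Israel [3] extended the Newton and Marquardt methods from equations to inclusions in a closed convex set $K$. His convergence theorems assume that successive steps contract. Later results replace this assumption by transversality [6] or by a Łojasiewicz inequality [1], [2]. When the data are semialgebraic, transversality holds for almost all translates of $K$ [5], [9], and the Łojasiewicz inequality holds for all of them. The proofs divide $K$ into smooth manifolds, which cannot be done for a general convex set.

Here $K$ is an arbitrary closed convex set, and only its position is perturbed. We prove that almost all translates of $K$ are transversal to a given $C^n$ map, and we deduce convergence theorems without contraction hypotheses. The number of derivatives needed for transversality is the same as for a half-space, so irregularity of $K$ costs nothing. In exchange we use more derivatives than [3] and exclude a null set of translates, and our constants are not explicit. Thus the theorems of [3] for an individual problem are not special cases of ours.

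Section 0 contains notation and a lemma of A. P. Morse. Section 1 describes the problems, the methods and earlier work. The theorems are proved in Section 2. Section 3 gives applications, and examples which delimit the assumptions.

## §0. Preliminaries and Notations

**0.1** We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm, and $S(x,R)$ for a closed ball. A matrix $A$ has spectral norm $\|A\|$, range $R(A)$, null space $N(A)$ and Moore–Penrose inverse $A^+$. Symmetric matrices are ordered as quadratic forms.

$\mathcal H^s$ is the $s$-dimensional Hausdorff measure. "Null" and "almost every" refer to Lebesgue measure. A *modulus* is a bounded nondecreasing function $\omega\ge0$ on $[0,\infty)$ with $\omega(t)\to0$ as $t\to0$.

**0.2** Throughout, $K\subset R^m$ is nonempty, closed and convex, $P_K$ is its proximity map, and $P_{K^\perp}(z)=z-P_K(z)$. Both maps are nonexpansive, and $P_{K^\perp}$ is the gradient of $\frac12d^2(\cdot,K)$. The *normal cone* at $y\in K$ is
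$$N_K(y)=\{u:(u,y'-y)\le0\text{ for all }y'\in K\}.$$
The graph of $N_K$ is closed, $P_{K^\perp}(z)\in N_K(P_K(z))$, and
$$(u'-u,\,y'-y)\ge0\qquad\text{for }u\in N_K(y),\ u'\in N_K(y').\tag{1}$$

**0.3** Let $W\subset R^n\times R^m$ be open. Let $B\subset R^j$, $0\le j\le n$, and $O\subset R^m$ be open balls. A *sheet* in $W$ is a $C^1$ map $\psi:B\times O\to R^n$ such that:

(i) $\psi'$ is bounded;

(ii) the *trace* $\{(\psi(s,u),u)\}$ has compact closure in $W$;

(iii) $j$ fixed coordinates of $\psi(s,u)$ form the vector $s$.

The following lemma is due to Morse [13]; for a version with a parameter see Moreira [12]. We include the proof.

**LEMMA 1.** *Let $A\subset W$ and let $k\ge0$ be an integer. Then $A$ is a countable union of sets $A_i$, lying in the traces of sheets $\psi_i:B_i\times O_i\to R^n$, with the following property. For each $i$ and each $w\in C^k(W)$ vanishing on $A$ there is a modulus $\omega$ such that*
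$$|w(\psi_i(s',u),u)|\le\omega(\|s'-s\|)\,\|s'-s\|^k\tag{2}$$
*whenever $(\psi_i(s,u),u)\in A_i$ and $s'\in B_i$.*

*Proof.* If $n=0$ or $k=0$, cover $W$ by countably many products of balls with compact closure in $W$, and take $\psi(s,u)=s$. Then (2) is trivial for $n=0$ and follows from uniform continuity for $k=0$.

Let $n,k\ge1$ and use induction on $n+k$. Let $A'$ consist of the points of $A$ at which $\partial_xw=0$ for every $w\in C^k(W)$ vanishing on $A$. Decompose $A'$ by the case $(n,k-1)$. For such a $w$, the components of $\partial_xw$ satisfy (2) with exponent $k-1$. Integration along $t\mapsto\psi_i(s+t(s'-s),u)$ gives (2) for $w$.

At a point of $A\setminus A'$ some such $w$ has a nonzero partial derivative, say with respect to $x_1$. Near this point $A$ lies in a $C^k$ graph $x_1=X(\tilde x,u)$, where $\tilde x=(x_2,\dots,x_n)$. Apply the case $(n-1,k)$ to the set $\{(\tilde x,u):(X(\tilde x,u),\tilde x,u)\in A\}$, and replace each resulting sheet $\tilde\psi$ by $(X(\tilde\psi,u),\tilde\psi)$. Since $w(X(\tilde x,u),\tilde x,u)$ is of class $C^k$ whenever $w$ is, (2) holds for these sheets. Countably many such neighborhoods cover $A\setminus A'$. Q.E.D.

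## §1. Problems and Methods

**1.1 Problems.** Let $V\subset R^n$ be open, let $f:V\to R^m$ be of class $C^1$, and let $b\in R^m$. Put
$$r(x)=P_{K^\perp}(f(x)-b),\qquad\Psi(x)=f'(x)^Tr(x)=\tfrac12\nabla\|r(x)\|^2.\tag{3}$$
We call $r(x)$ the *residual*.

Problem 1: *Find $x\in V$ with $\Psi(x)=0$.*

Problem 2: *Find $x\in V$ with $f(x)-b\in K$.*

We call $b$ *regular* if every solution $x$ of Problem 2 satisfies
$$N_K(f(x)-b)\cap N(f'(x)^T)=\{0\}.\tag{4}$$
This is transversality, or Robinson's condition [14] in dual form. The set of all $b$ which are not regular is denoted by $E(f,K)$. The set of residuals of the solutions of Problem 1 is denoted by $U(b)$.

**1.2 Methods.** The two methods of [3], applied to the set $K+b$, are
$$x_{\nu+1}=x_\nu-f'(x_\nu)^+r(x_\nu),\tag{5}$$
$$x_{\nu+1}=x_\nu-T_\nu^{-1}\Psi(x_\nu).\tag{6}$$
We call (6) *admissible with bounds* $\lambda,\beta>0$ if the $T_\nu$ are symmetric and
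$$f'(x_\nu)^Tf'(x_\nu)\le T_\nu,\qquad\lambda^{-1}I\le T_\nu\le\beta I.\tag{7}$$
While the iterates stay in a compact subset of $V$, this covers the following cases.

(i) The *Marquardt method*, $T_\nu=f'(x_\nu)^Tf'(x_\nu)+\alpha^2I$ with fixed $\alpha>0$. Here $\lambda=\alpha^{-2}$.

(ii) Method (5), if $f'$ has constant positive rank. Take $\lambda=\max\|f'(x)^+\|^2$ over the compact set, and $T_\nu=f'(x_\nu)^Tf'(x_\nu)+\lambda^{-1}P_{N(f'(x_\nu))}$.

(iii) Either of these with the step multiplied by a fixed $t\in(0,1]$. This *damping* replaces $\lambda$ by $t\lambda$.

Consider one admissible step $s=-T^{-1}\Psi(x)$, and put $J=f'(x)$, $r=r(x)$, $e=(s,Ts)$. Since $(r,Js)=-e$ and $\|Js\|^2\le e$, we have $\|r+tJs\|^2\le\|r\|^2-te$ for $0\le t\le1$. Together with (7) this gives
$$e\le\|r\|^2,\qquad\|s\|^2\le\lambda e,\qquad\|\Psi(x)\|^2\le\beta e.\tag{8}$$
If $r\ne0$ and $x+ts\in V$, comparison of $f(x+ts)-b$ with the point $P_K(f(x)-b)$ of $K$ gives
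$$\|r(x+ts)\|\le\|r\|-\frac{te}{2\|r\|}+\|f(x+ts)-f(x)-tJs\|.\tag{9}$$

**1.3 Relations with known results.** Theorem 1 of [3] gives linear convergence of (5) if the first step is short and, for $x,v$ in a ball with $x-v\in R(f'(v)^T)$,
$$\begin{gathered}\|f'(v)(x-v)-r(x)+r(v)\|\le M\|x-v\|,\\ \|(f'(v)^+-f'(x)^+)r(x)\|\le N\|x-v\|,\qquad M\|f'(v)^+\|+N\le k_0<1.\end{gathered}\tag{10}$$
Theorem 2 of [3] makes a similar assumption for (6). The conditions (10) fail if the ball has an interior point $v$ with $f'(v)\ne0$ and $f(v)-b$ interior to $K$. Indeed $r$ vanishes near such a point, so that $M\ge\|f'(v)\|$. For inequalities they therefore exclude whole open sets of data.

The closest later result on (5) is that of Drusvyatskiy and Lewis [6, Theorem 6.4]. For any closed set $K$, they prove local linear convergence at a solution of Problem 2 where $f'$ is injective and an angle condition implied by (4) holds. The passage from (4) to linear convergence is thus well understood, and we do not claim it as new. Our concern is whether (4) can be expected to hold.

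Almost every $b$ is known to be regular for sufficiently smooth $f$ when $K$ is a point [16], an orthant [17], or a smoothly stratified set [9]; see also [5] for semialgebraic data. The same is elementary for affine $f$. In integral geometry, general sets of positive reach become transversal after almost every rigid motion [7]. For translations alone, the results known to us in higher dimensions require both sets to be convex or both to be smooth; see [19]. We know of no earlier result for a nonlinear smooth map and the translates of an arbitrary convex set.

For nonzero residuals, convergence of descent methods follows from a Łojasiewicz inequality [1], [2]. Such inequalities can fail even for convex functions [4], and none is assumed below.

## §2. Convergence Theorems

**2.1 Regular translates.** Let
$$\Lambda=\{(x,u)\in V\times R^m:f'(x)^Tu=0\}.$$
We first show that $f$ has, on pieces of $\Lambda$, a property which combines well with the monotonicity (1).

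**LEMMA 2.** *If $f\in C^k(V)$, $k\ge1$, then $\Lambda$ is a countable union of sets with compact closure in $V\times R^m$, on each of which*
$$|(u,f(x')-f(x))|\le C\|u'-u\|^2+\omega(\|x'-x\|)\,\|x'-x\|^k\tag{11}$$
*for all pairs of points $(x,u)$, $(x',u')$. The constant $C$ and the modulus $\omega$ depend on the set.*

*Proof.* We may replace $V$ by an open ball with compact closure in $V$. For $k=1$, restrict $u$ to a bounded set. Then (11) follows from $f'(x)^Tu=0$ and the uniform continuity of $f'$.

For $k\ge2$, apply Lemma 1 to $\Lambda$, with $k-1$ in place of $k$. Take two points of one piece, with $x=\psi(s,u)$ and $x'=\psi(s',u')$, and put $x''=\psi(s',u)$. The components of $f'(x)^Tu$ are of class $C^{k-1}$ and vanish on $\Lambda$. Integrating (2) along $t\mapsto\psi(s+t(s'-s),u)$, we obtain a modulus $\omega$ with
$$|(u,f(x'')-f(x))|\le\omega(\|s'-s\|)\,\|s'-s\|^k.$$
Here $\|s'-s\|\le\|x'-x\|$ by 0.3(iii).

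Also $\|x''-x'\|=O(\|u'-u\|)$ by 0.3(i). Since $f'(x')^Tu'=0$, Taylor's formula at $x'$ gives
$$(u,f(x'')-f(x'))=(u-u',\,f'(x')(x''-x'))+O(\|x''-x'\|^2)=O(\|u'-u\|^2),$$
uniformly on the piece. Subtraction yields (11). Q.E.D.

**THEOREM 1.** *Assumptions: $f\in C^k(V)$, $k\ge1$, and $K$ is a nonempty closed convex set in $R^m$.*

*Conclusions:*

(a) *$\mathcal H^{m-1+n/k}(E(f,K))=0$. In particular, if $f\in C^n$, almost every $b$ is regular.*

(b) *For almost every $b$, $\mathcal H^{2n/k}(U(b))=0$. In particular, if $f\in C^{2n}$, then $U(b)$ is totally disconnected for almost every $b$.*

*Proof.* Consider the triples $(x,u,y)$ with $(x,u)\in\Lambda$, $y\in K$ and $u\in N_K(y)$. The set $E(f,K)$ consists of the points $f(x)-y$ arising from triples with $\|u\|=1$. A solution $x$ of Problem 1 gives the triple with $u=r(x)$ and $y=P_K(f(x)-b)$, for which $b=f(x)-y-u$.

By countable subadditivity we may confine $(x,u)$ to one piece of Lemma 2 and $y$ to a bounded set. Let $E_0$ and $U_0(b)$ be the corresponding parts of $E(f,K)$ and $U(b)$. For $\rho>0$ put
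$$\delta=(\omega(\rho)+\rho)\rho^k=o(\rho^k),\qquad\tau=\sqrt\delta.$$
We take $\rho$ so small that $\delta\le\tau\le1$. Constants in $O(\cdot)$ do not depend on $\rho$.

Following Minty's parametrization of monotone sets [11], attach to each triple the point
$$z=(2C+1)u+y-f(x).$$
These points form a bounded set. Divide $R^n$ into cubes of diameter $\rho$, and $R^m$ into cubes of diameter $\tau$. A *cell* is a nonempty set consisting of all triples with $x$ in one given cube and $z$ in another. There are $O(\rho^{-n}\tau^{-m})$ cells.

Take two triples in one cell. Using (11) in both orders, we get
$$|(u'-u,\,f(x')-f(x))|\le2C\|u'-u\|^2+2\tau^2.$$
By (1), therefore,
$$\tau\|u'-u\|\ge(u'-u,\,z'-z)\ge\|u'-u\|^2-2\tau^2.$$
Hence, within a cell,
$$\|u'-u\|\le2\tau,\qquad\|(f(x')-y')-(f(x)-y)\|=O(\tau).\tag{12}$$

*Proof of* (b). By (12), the values of $f(x)-y-u$ on a cell lie in a ball of radius $O(\tau)$. Choose such a ball for each cell, and let $n_\rho(b)$ be the number of these balls containing $b$. Then $\int n_\rho(b)\,db=O(\rho^{-n})$, and $U_0(b)$ is covered by $n_\rho(b)$ sets of diameter at most $2\tau$. Moreover,
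$$\int n_\rho(b)\,\tau^{2n/k}\,db=O(\rho^{-n}\delta^{n/k})\to0\qquad(\rho\to0).$$
By Fatou's lemma, along $\rho=1/j$ we have $\liminf n_\rho(b)\tau^{2n/k}=0$ for almost every $b$. For such $b$, $\mathcal H^{2n/k}(U_0(b))=0$. The last assertion of (b) follows because the $\mathcal H^1$ measure of a connected set is at least its diameter.

*Proof of* (a). Now retain only the triples with $\|u\|=1$, and write $b=f(x)-y$. We show that fewer cells occur, and that their images are thin.

Fix the cube containing $x$. For unit vectors $(u,u'-u)=-\frac12\|u'-u\|^2$. Thus (11) and $(u,y'-y)\le0$ give
$$(u,z'-z)\le-(C+\tfrac12)\|u'-u\|^2+C\|u'-u\|^2+\delta\le\delta.$$
Let $Z$ be the closed convex hull of the points $z$ belonging to this cube. Then $z+tu\notin Z$ for $t>\delta$, so each $z$ lies within distance $\delta\le\tau$ of the boundary of $Z$. This boundary is the image of a fixed enclosing sphere under the nonexpansive map $P_Z$. It can therefore be covered by $O(\tau^{1-m})$ balls of radius $\tau$. Summing over the cubes in $R^n$, we find that only $O(\rho^{-n}\tau^{1-m})$ cells occur.

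Within a cell, (11), (12) and the definition of $N_K$ give
$$(u,b'-b)\ge-(4C+1)\delta,\qquad(u',b-b')\ge-(4C+1)\delta.$$
The sum of the two left sides is $-(u'-u,b'-b)$, which is $O(\delta)$ by (12). Hence $(u,b'-b)=O(\delta)$.

The values of $b$ on a cell thus lie in a box with $m-1$ sides $O(\tau)$ and one side $O(\delta)$. Such a box is covered by $O((\tau/\delta)^{m-1})$ sets of diameter $\delta$. So $E_0$ is covered by $O(\rho^{-n}\delta^{1-m})$ sets of diameter $\delta$. Since
$$\rho^{-n}\delta^{1-m}\,\delta^{m-1+n/k}=\rho^{-n}\delta^{n/k}\to0,$$
we have $\mathcal H^{m-1+n/k}(E_0)=0$. Q.E.D.

For $m=1$ and $K=\{0\}$, part (a) is the classical estimate for the critical values of a real function [8, 3.4.3].

**2.2 Methods (5) and (6): small residuals.** Of the conditions (10), the next theorem keeps only the local boundedness of $f'(x)^+$, and that only for method (5).

**THEOREM 2.** *Assumptions: $K$ is a nonempty closed convex set, $D\subset V$ is compact, and one of the following holds.*

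(A) *The method is (5), $f'$ has constant rank $p\ge1$ on $V$, and $f\in C^p(V)$.*

(B) *The method is the Marquardt method, or any admissible method (6) with given bounds, and $f\in C^n(V)$. The rank of $f'$ is arbitrary.*

*Conclusions: The set $E(f,K)$ is null. For each $b\notin E(f,K)$ there are $\eta,c>0$ and $q\in(0,1)$ with the following property. If $x_0\in D$ and $\|r(x_0)\|\le\eta$, the iterates are well defined and converge to a solution $x^*$ of Problem 2, and*
$$\|r(x_{\nu+1})\|\le q\|r(x_\nu)\|,\qquad\|x_\nu-x^*\|\le c\,q^\nu\|r(x_0)\|.\tag{13}$$

*Proof.* In case (B), $E(f,K)$ is null by Theorem 1. In case (A), the rank theorem gives locally $f=g\circ\pi$, where $\pi$ is a submersion onto an open subset of $R^p$ and $g\in C^p$. Since $R(f'(x))=R(g'(\pi(x)))$, the set $E(f,K)$ lies in a countable union of sets $E(g,K)$. These are null by Theorem 1.

Choose $R>0$ with $\{x:d(x,D)\le2R\}\subset V$, and put $D_1=\{x:d(x,D)\le R\}$. On $D_1$ the method is admissible with some bounds $\lambda,\beta$. For regular $b$ there is a $\gamma\in(0,\sqrt\beta\,]$ such that
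$$\|\Psi(x)\|\ge\gamma\|r(x)\|\qquad\text{if }x\in D_1,\ \|r(x)\|\le\gamma.\tag{14}$$
Otherwise there would be points $v_j\to v$ in $D_1$ with $0\ne r(v_j)\to0$, such that $r(v_j)/\|r(v_j)\|\to u$ and $f'(v)^Tu=0$. The graph of $N_K$ being closed, we would have $u\in N_K(f(v)-b)$, contrary to (4).

Put $q=1-\gamma^2/(4\beta)$ and $c=\sqrt\lambda/(1-q)$. Choose $0<\eta\le\min\{\gamma,R/c\}$ so small that
$$\|f(x+s)-f(x)-f'(x)s\|\le\|s\|/c\qquad\text{for }x\in D_1,\ \|s\|\le\sqrt\lambda\,\eta.$$
Let $x\in D_1$ and $0<\|r(x)\|\le\eta$. By (8) and (14), the step from $x$ satisfies $\|s\|\le\sqrt\lambda\|r(x)\|$ and $e\ge\gamma^2\|r(x)\|^2/\beta$. Then (9) gives
$$\|r(x+s)\|\le\bigl(1-2(1-q)+(1-q)\bigr)\|r(x)\|=q\|r(x)\|.$$
If $r(x)=0$, the step is zero.

By induction, $\|x_{\nu+1}-x_\nu\|\le\sqrt\lambda\,q^\nu\|r(x_0)\|$. The sum of these bounds is $c\|r(x_0)\|\le R$, which keeps the iterates in $D_1$. Convergence and (13) follow. Q.E.D.

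**2.3 Methods (5) and (6): nonzero residuals.** Problem 2 need not be solvable in the next theorem. The first condition in (10) is dropped. The place of the other two is taken by (15), which can always be met on a given ball by damping.

**THEOREM 3.** *Assumptions: $f\in C^{2n}(V)$, $K$ is a nonempty closed convex set, and $b$ lies outside a certain null set depending only on $f$ and $K$. The sequence $x_\nu$ is generated by an admissible method with bounds $\lambda,\beta$, and stays in a ball $S(x_0,R)\subset V$ on which $f'$ has Lipschitz constant $L$. Finally,*
$$h=L\lambda\|r(x_0)\|<1.\tag{15}$$

*Conclusions: The vectors $r(x_\nu)$ converge to a vector $r^*$, and every limit point of $\{x_\nu\}$ solves Problem 1. The sequence $\{x_\nu\}$ itself converges in each of the following cases, and linearly in the first two:*

(i) *$r^*=0$;*

(ii) *$\sum_ir_i^*f_i''(x^*)$ is nonsingular at some limit point $x^*$;*

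(iii) *$f'$ has rank $n$ at some limit point, and $K$ is strictly convex, that is, each supporting hyperplane meets $K$ in one point.*

*Proof.* We exclude three null sets. The first two are those of Theorem 1. The third is needed only for (ii), and is obtained by a known device; compare Mignot [10].

Put $A(x,u)=\sum_iu_if_i''(x)$. By the implicit function theorem, the part of $\Lambda$ where $A$ is nonsingular is a countable union of $C^1$ graphs $x=X(u)$ over open sets, with $X'=-A^{-1}f'^T$. For each graph consider the locally Lipschitz map
$$\Theta(z)=f(X(P_{K^\perp}(z)))-z$$
on its open domain in $R^m$. Exclude the images of the points where $P_{K^\perp}$ is not differentiable or $\Theta'$ is singular. These images form a null set, by Rademacher's theorem and the area formula [8, 3.1.6 and 3.2.3].

We may assume that no $r(x_\nu)$ vanishes. Let $x$ lie in the ball, with $0<\|r(x)\|\le\|r(x_0)\|$. If $0\le t\le1$ and $x+ts$ lies in the ball, the last term of (9) is at most $L\lambda t^2e/2$. Hence
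$$\|r(x+ts)\|\le\|r(x)\|-\frac{(1-h)te}{2\|r(x)\|}.\tag{16}$$
By induction the norms $\|r(x_\nu)\|$ are nonincreasing, and
$$\|r(x_\nu)\|^2-\|r(x_{\nu+1})\|^2\ge\tfrac12(1-h)e_\nu.\tag{17}$$

Thus $e_\nu\to0$. By (8), $x_{\nu+1}-x_\nu\to0$ and $\Psi(x_\nu)\to0$. The set $\Omega$ of limit points of a bounded sequence with steps tending to zero is connected. So $r(\Omega)$ is a connected subset of $U(b)$. By Theorem 1(b) it is a single point $r^*$, and $r(x_\nu)\to r^*$.

In case (i), apply Theorem 2(B), with $D=S(x_0,R)$, from a sufficiently late iterate.

In case (iii) we may suppose $r^*\ne0$. Only one $y\in K$ has $r^*\in N_K(y)$, so $f=b+r^*+y$ on $\Omega$. Since $f$ is injective near one point of the connected set $\Omega$, this set is a single point.

In case (ii), put $z^*=f(x^*)-b$, $J=f'(x^*)$ and $A=A(x^*,r^*)$. For one of the maps above, $\Theta(z^*)=b$. Hence $P_{K^\perp}$ has a derivative $H$ at $z^*$, and $\Theta'(z^*)=-(I+JA^{-1}J^TH)$ is nonsingular. Then $\Psi'(x^*)=A+J^THJ$ exists, and
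$$\det\Psi'(x^*)=\det A\cdot\det(I+JA^{-1}J^TH)\ne0.$$
So $x^*$ is an isolated zero of $\Psi$, and $\Omega=\{x^*\}$.

Put $\Delta_\nu=\|r(x_\nu)\|^2-\|r^*\|^2\ge0$. By (3), (8) and (17), there are constants such that, for large $\nu$,
$$\Delta_\nu\le C_1\|x_\nu-x^*\|^2\le C_2\|\Psi(x_\nu)\|^2\le C_3(\Delta_\nu-\Delta_{\nu+1}).$$
Therefore $\Delta_\nu$ and $\|x_\nu-x^*\|$ tend to zero geometrically. Q.E.D.

If $\|r(x)\|>\|r(x_0)\|$ on the boundary of the ball, the assumption that the iterates stay in it is automatic, since by (16) no step can reach the boundary.

**2.4 Error bounds.** Once a small set of translates is discarded, the constants in (13) can be chosen independently of $K$.

**THEOREM 4.** *Assumptions: $f$, $D$ and the method are as in Theorem 2, $B_0\subset R^m$ is bounded, and $\varepsilon>0$.*

*Conclusions: There are $\eta,c>0$ and $q\in(0,1)$ such that, for every nonempty closed convex $K$, the convergence assertion of Theorem 2 holds with these constants for all $b\in B_0$ outside a set of outer measure less than $\varepsilon$. This set may depend on $K$.*

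*Proof.* The constants in Theorem 2 depend on $K$ and $b$ only through $\gamma$. Let $E_\gamma(K)$ be the set of $b\in B_0$ for which (14) fails. If the theorem were false, there would be $\gamma_j\to0$ and sets $K_j$ for which $E_{\gamma_j}(K_j)$ has outer measure at least $\varepsilon$.

The $K_j$ meet a fixed bounded set. After passing to a subsequence, they converge in the sense of Painlevé and Kuratowski to a nonempty closed convex set $K$ [15, Chapter 4].

Take any $b_j\in E_{\gamma_j}(K_j)$ and a point $v_j\in D_1$ violating (14). Let $y_j=P_{K_j}(f(v_j)-b_j)$, and let $u_j$ be the normalized residual. Every limit point $(b,v,y,u)$ of these bounded data satisfies
$$y\in K,\qquad b=f(v)-y,\qquad\|u\|=1,\qquad f'(v)^Tu=0.$$
Each point of $K$ is a limit of points of $K_j$, so also $u\in N_K(y)$. Thus $b\in E(f,K)$.

Consequently any open set containing $E(f,K)$ contains $E_{\gamma_j}(K_j)$ for large $j$. Since $E(f,K)$ is null, this is a contradiction. Q.E.D.

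## §3. Applications

**3.1 Convex side constraints.** Let $K_1\subset R^n$ be nonempty, closed and convex, and let $f\in C^n(V)$.

Problem 3: *Find $x\in V$ with $f(x)-b\in K$ and $x-a\in K_1$.*

The map $x\mapsto(f(x),x)$ has rank $n$ everywhere. For this map and the set $K\times K_1$, method (5) reads
$$x_{\nu+1}=x_\nu-\bigl(f'(x_\nu)^Tf'(x_\nu)+I\bigr)^{-1}\bigl[\Psi(x_\nu)+P_{K_1^\perp}(x_\nu-a)\bigr].$$
By Theorem 2(A), for almost every $(b,a)$ it converges linearly to a solution from a neighborhood of each solution. No condition on the rank of $f'$ or on the two boundaries is required.

**3.2 Infinitely many inequalities.** Let $K=\{y:(a_i,y)\le c_i,\ i\in I\}$ be nonempty, where $I$ is any index set. Problem 2 becomes
$$(a_i,f(x))\le c_i+(a_i,b),\qquad i\in I.$$
Theorems 1–4 apply under their stated assumptions on $f$ and the method, whatever the dependence of $a_i$ and $c_i$ on $i$.

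**3.3 Limits of the theorems.** A point with $\Psi=0$ and $r\ne0$ is fixed by both methods and does not solve Problem 2. The conclusion of Theorem 2 therefore fails if $D$ contains such points with arbitrarily small residuals.

(i) *Exceptional translates occur.* Let $f(x)=(x,x^2)$ and $b=0$, and let $K$ be the convex hull of $f(0)$ and the points $f(2^{-j})$, $j\ge0$. The solutions of Problem 2 are $0$ and the points $2^{-j}$. Between consecutive solutions $\|r\|$ has a positive maximum, where $\Psi=0$. These maxima tend to zero.

(ii) *The class $C^{n-1}$ does not suffice for $n\ge2$.* Whitney [18] constructed $w\in C^{n-1}(R^n)$ and an arc $\Gamma$ on which $\nabla w=0$ and $w$ is not constant. Normalize $w$ so that $w(\Gamma)=[0,1]$. Let $f(x)=(x,w(x))$, which has rank $n$, and let $K=\{y:y_{n+1}\le0\}$. For every $b$ with $0<b_{n+1}<1$, the arc contains points with $\Psi=0$ and arbitrarily small nonzero residual.

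(iii) *Convexity cannot be replaced by a $C^2$ boundary.* Let $n\ge3$ and $f(x)=(x,0)$, and let $K$ be the epigraph of the same $w$. Let $b=(\bar b,-t)$ with $0<t<1$. If $x-\bar b\in\Gamma$ and $w(x-\bar b)-t$ is small and positive, the nearest point of $K$ lies vertically above $f(x)-b$. So $\Psi(x)=0$, and convergence to a solution fails for an open set of $b$, although $f$ is linear.

(iv) *Method (5) needs a condition on the rank.* Let $f(x)=(x_1,x_2^2)$ and $K=\{y:y_1+y_2\le0\}$. Every $b$ is regular. If $t=x_1+x_2^2-b_1-b_2>0$ and $x_2\ne0$, the step is $-(t/2,\,t/(4x_2))$. It is unbounded as $x_2\to0$ with $t$ fixed, so (13) fails for every $b$.

(v) *Neither condition in Theorem 3(iii) can simply be omitted.* There is a function $G\in C^\infty(R^2)$ with a bounded nonconvergent trajectory $\xi'=-\nabla G(\xi)$; see [1]. We may assume $G\ge0$ along it.

For small $\theta>0$, the points $x_\nu=\xi(\nu\theta)$ do not converge, and $x_{\nu+1}-x_\nu$ differs from $-\theta\nabla G(x_\nu)$ by at most $\frac12\theta\|\nabla G(x_\nu)\|$. Hence
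$$x_{\nu+1}-x_\nu=-\theta(I+H_\nu)\nabla G(x_\nu),$$
where $H_\nu$ is a multiple of a reflection and $\|H_\nu\|\le\frac12$.

Take $f=G$, $K=(-\infty,0]$ and $-2<b<-1$. The sequence is then (6) with $T_\nu=\theta^{-1}(G(x_\nu)-b)(I+H_\nu)^{-1}$, and (7) and (15) hold for small $\theta$. Here $K$ is strictly convex, but the rank is less than $2$. The same sequence arises from $f(x)=(x,G(x))$ and the half-space $K=\{y:y_3\le0\}$, with $-2<b_3<-1$, where the rank is $2$.

We do not know whether the iterates in Theorem 3 always converge when $f$ is analytic, or whether the exponent $2n$ there can be lowered.
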